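# On Recovering a Sample from Its Linearly Binned Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the exact counts produced by common linear binning determine a $d$-variate sample. They do so almost surely, whatever the sample size $n$, if no grid point receives weight from more than $\lceil\{2^d-\binom d{\lfloor d/2\rfloor}\}/(d+1)\rceil$ observations. This bound is best possible for $d\le3$, and asymptotically so as $d\to\infty$. For a uniform sample on a cube with $M$ grid points per axis, recovery has a sharp threshold at $M^d\sim dn$, provided that $d\to\infty$, $M/d\to\infty$ and $\log n=o(2^d/d)$. In the plane, a counting condition characterizes when almost surely only finitely many samples fit the counts. Finally, fix a smooth kernel, a bounded continuous density, the bandwidth and $n\ge3$, and let the bin width $\delta$ tend to zero. The best approximation to the unbinned kernel estimator that can be computed from the counts has mean integrated squared error of exact order $\delta^5,\delta^6,\delta^{10}$ for $d=1,2,3$, against $\delta^4$ for the binned estimator.

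*Key words and phrases:* binning rules, generic identifiability, grid size, multilinear interpolation.

## 1. Introduction

Kernel density estimates are usually computed by distributing each observation among nearby grid points and smoothing the resulting counts; see Jones and Lotwick (1983), Wand (1994) and Holmström (2000). Hall and Wand (1996) measured the cost of this shortcut. With the sample size and bandwidth fixed, the mean integrated squared difference between the binned and unbinned estimators is of order $\delta^2$ for simple binning and $\delta^4$ for common linear binning. They used these results to find grid sizes that make the difference small.

Linear counts, however, are real numbers that vary with the positions of the observations. Information missing from the binned estimator may therefore still be present in the counts. This suggests a question that does not appear to have been studied: how fine must the grid be for linear binning to lose nothing at all?

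A sample has $dn$ coordinates, so roughly $dn$ counts are necessary. Sufficiency is much less clear. On a grid of that size each count mixes contributions from about $2^d/d$ observations, and the cells containing the observations are not given. We show that in high dimensions the parameter count nevertheless gives the correct threshold.

Section 2 sets out the notation. Section 3 contains the main result, a condition at each grid point that ensures recovery of the entire sample. It also gives a finer criterion for bivariate data and a comparison with work on mixture models. Section 4 shows how much of the $\delta^4$ error is irreducible, and Section 5 calculates minimum grid sizes for recovery. Proofs are in the appendices. The results concern the information in the counts; we do not supply an efficient recovery algorithm.

## 2. Linear Binning and Recoverability

### 2.1. The Binned Estimator

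Let $X_1,\dots,X_n\in\mathbb R^d$. Common linear binning on the grid $\delta\mathbb Z^d$ produces the counts
$$N_j=\sum_{i=1}^n w_j(X_i),\qquad w_j(x)=\prod_{l=1}^d\big(1-|\delta^{-1}x_l-j_l|\big)_+,\qquad j\in\mathbb Z^d .$$
Unequal bin widths reduce to this case by rescaling the axes. For a $d$-variate kernel $K_h$, the unbinned and binned estimators are
$$\hat f=n^{-1}\sum_iK_h(\cdot-X_i),\qquad \tilde f=n^{-1}\sum_jN_jK_h(\cdot-j\delta).$$

We call a sample *recoverable* if it is the only finite multiset in $\mathbb R^d$ with its counts. Since $\sum_jN_j=n$, any competitor also has $n$ points, but they may lie in different cells.

For example, let $d=3$ and take two observations $m\pm D$ in one cell. The counts give $m$ and the products $D_1D_2$, $D_1D_3$, $D_2D_3$. These determine $\pm D$ when no $D_l$ vanishes.

### 2.2. Patterns and a Counting Obstruction

A *cell* is a closed cube of the grid. The *pattern* of a sample is the list $C_1,\dots,C_n$ of cells containing its observations. "Almost every sample with this pattern" refers to Lebesgue measure on $C_1\times\dots\times C_n$.

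For $S\subset\{1,\dots,n\}$, let $V(S)$ be the set of corners of the cells $C_i$, $i\in S$. The *load* of a grid point is the number of $i$ for which it is a corner of $C_i$.

The observations in $S$ have $d|S|$ coordinates. Their contribution to the counts is a polynomial map into an affine space of dimension $|V(S)|-1$, and this map has locally constant rank almost everywhere. Hence, if
$$|V(S)|\le d\,|S|\quad\text{for some nonempty }S, \tag{2.1}$$
almost every sample with the pattern shares its counts with infinitely many others. In particular, recovery almost surely fails if one cell contains more than
$$k_d=\lfloor(2^d-1)/d\rfloor$$
observations. The same argument applies to any rule that divides unit mass among the corners of a cell using polynomial weights.

## 3. Recovery of a Sample with a Given Pattern

### 3.1. A Condition on the Loads

Put
$$\kappa_d=\left\lceil\frac{2^d-\binom d{\lfloor d/2\rfloor}}{d+1}\right\rceil .$$

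**Theorem 1.** *Let $d,n\ge1$. If every grid point has load at most $\kappa_d$, then almost every sample with the given pattern is recoverable.*

The proof is in Appendices A and B. By (2.1), $\kappa_d$ cannot be replaced by $k_d+1$. Since
$$\kappa_d=k_d\quad(d\le3),\qquad \kappa_d/k_d=1-O(d^{-1/2}),$$
the theorem is optimal for $d\le3$ and asymptotically optimal as $d\to\infty$. For $d\ge4$ we do not determine the largest admissible load exactly.

### 3.2. Special Case of Two Dimensions

For bivariate data, (2.1) is the only cause of continuous ambiguity.

**Theorem 2.** *Let $d=2$ and fix a pattern.*

(a) *If $|V(S)|\ge2|S|+2$ for every nonempty $S$, then almost every sample is recoverable.*

(b) *Almost every sample shares its counts with only finitely many samples if and only if $|V(S)|\ge2|S|+1$ for every nonempty $S$.*

For instance, a row of cells of any length, each containing one observation, satisfies (a).

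The constant 2 in $2|S|+2$ cannot be lowered. Take $\delta=1$ and distinct $p,q\in(0,1)$. The sample
$$(p,q),\quad(q,-p),\quad(-p,-q),\quad(-q,p)$$
fills a $2\times2$ block, and its pattern satisfies the condition in (b). Its nine counts take the values $pq$, $p+q-2pq$ and $4(1-p)(1-q)$, so they are unchanged when $p$ and $q$ are exchanged. The Jacobian of the count map at either sample is a nonzero multiple of $p^4-q^4$. The ambiguity therefore persists on an open set of samples.

### 3.3. Effect of Errors in the Counts

In Theorems 1 and 2(a), the proofs also show that the count map has injective derivative at almost every sample. Samples of size $n$ whose counts are within a small $\varepsilon$ of the true ones lie in a fixed compact set. By uniqueness they approach the true sample as $\varepsilon\to0$, and so they lie within $O(\varepsilon)$ of it after reordering. The implied constant depends on the sample and may be large.

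Distinct translates of a nonzero integrable kernel are linearly independent, so the function $\tilde f$ determines the counts. Under these conditions, therefore, releasing $\tilde f$ exactly discloses the data.

### 3.4. Comparison with Work on Mixtures and Rigidity

When all observations lie in one cell, $N/n$ is an equally weighted mixture of products of $d$ Bernoulli distributions. Generic identifiability of such mixtures with unknown weights was studied by Allman, Matias and Rhodes (2009) and by Bocci and Chiantini (2013). Casarotti and Mella (2023) proved it for up to $\lfloor2^d/(d+1)\rfloor-1$ components when $d\ge5$; see also Massarenti and Mella (2024). Their proof uses the exact dimension theorem of Catalisano, Geramita and Gimigliano (2011), which for a single cell is sharper than our Lemma 2.

Those results concern one set of $2^d$ linear measurements. Theorem 1 allows arbitrarily many cells, coupled through shared corners, and competitors with different patterns. It retains the asymptotic constant of the one-cell problem. Its proof does not use the results just cited.

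Theorem 2 resembles Laman's (1970) criterion for planar rigidity. Comparing the tangent spaces of two solutions, as in Step 2 of Appendix B, is a standard device in identifiability and global rigidity (Chiantini and Ciliberto, 2002; Connelly, 2005). Inequality (A.4) is a linear analogue of Shearer's lemma (Chung *et al.*, 1986).

## 4. Accuracy of the Best Approximation to $\hat f$

Now let the observations be independent with density $f$. As in Hall and Wand (1996, Section 4), we fix $n$ and $h$ and let $\delta\to0$. The smallest error attainable by any function of the counts is
$$e(\delta)=E\int\{\hat f-E(\hat f\mid N)\}^2 .$$

**Theorem 3.** *Let $n>k_d$, and let $f$ be bounded and continuous. Suppose that $K_h$ is nonzero and has square-integrable derivatives of all orders, including order zero. There are constants $c_1,c_2>0$ and an integer $s=s(d)\in[2,k_d+1]$ such that, for small $\delta$,*
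$$c_1\delta^{2s+dk_d}\le e(\delta)\le c_2\delta^{4+d\kappa_d}.$$
*For $d\le3$ we have $s=2$, so $e(\delta)$ is of exact order $\delta^5$, $\delta^6$, $\delta^{10}$ for $d=1,2,3$.*

Both exponents are $\{1+o(1)\}2^d$ as $d\to\infty$. In every dimension, the leading $\delta^4$ term of the binning error is thus caused by the way $\tilde f$ uses the counts, and is in principle removable.

## 5. Minimum Grid Sizes for Recovery

Let $P$ be the probability that a random sample of size $n$, from a density $f\le B$, is recoverable.

**Theorem 4.** (a) *If $\rho=n(2\delta)^dB/\kappa_d\le1$, then*
$$1-P\le n2^d\exp\{-\kappa_d(\rho-1-\log\rho)\}.$$

(b) *Fix $d$ and $f$, and let $n\to\infty$ and $\delta\to0$. Then $P\to1$ if $n^{\kappa_d+1}\delta^{d\kappa_d}\to0$, and $P\to0$ if $n^{k_d+1}\delta^{dk_d}\to\infty$.*

(c) *Let $d\to\infty$, with $n,\delta,f,B$ depending on $d$.*

- *If $\limsup dnB\delta^d<1$ and $\log n=o(2^d/d)$, then $P\to1$.*
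- *If $\liminf dnB\delta^d>1$, and $f\ge\{1-o(1)\}B$ on an axis-parallel cube of side $L\delta$ with $L/d\to\infty$, then $P\to0$.*

By (b), the critical number of cells per unit volume is of order $n^2$ for $d=1,2$ and $n^{3/2}$ for $d=3$. Table I gives the quantities that govern other dimensions.

**TABLE I.** Bounds on the Admissible Load, and the Exponent in the Upper Bound for $e(\delta)$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_d$ | 1 | 1 | 2 | 2 | 4 | 7 | 21 | 71 |
| $k_d$ | 1 | 1 | 2 | 3 | 6 | 10 | 31 | 102 |
| $4+d\kappa_d$ | 5 | 6 | 10 | 12 | 24 | 46 | 172 | 714 |

For the uniform density on the unit cube, let $M=\delta^{-1}+1$ be the number of grid points per axis. If $d\to\infty$, $M/d\to\infty$ and $\log n=o(2^d/d)$, part (c) places the threshold at
$$M^d\sim dn .$$
Asymptotically, one count for each coordinate of the data is then necessary and sufficient. By the last remark of Section 2.2, no polynomial rule supported on the corners of a cell has a smaller threshold.

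## APPENDIX A: Independence of Values and Gradients

In Appendices A–C we take $\delta=1$ and fix a pattern. *Generic* means outside a proper complex algebraic subset. Such a subset meets the real points in a null set.

Let $\mathcal C$ be the finite set of cells that share a corner with some $C_i$. Every point of a competing sample lies in a cell of $\mathcal C$. Let $\Gamma$ be the set of corners of these cells, and put $\mathcal F=\mathbb C^\Gamma$.

Write $\mathcal P_d$ for the $2^d$-dimensional space of complex multilinear polynomials. For $\varphi\in\mathcal F$, let $\varphi_C\in\mathcal P_d$ interpolate $\varphi$ at the corners of $C$. Then
$$\sum_j\varphi_jN_j=\sum_i\varphi_{C_i}(X_i). \tag{A.1}$$

For $x_i\in\mathbb C^d$, the *value row* and the $d$ *gradient rows* of observation $i$ are the functionals
$$\varphi\mapsto\varphi_{C_i}(x_i),\qquad \varphi\mapsto\partial_l\varphi_{C_i}(x_i).$$
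We regard them as vectors indexed by $\Gamma$. They lie in the space $U_i$ of vectors supported on the corners of $C_i$.

Put $\pi_t=2^{-t}\binom t{\lfloor t/2\rfloor}$ for $t\ge1$, and $\pi_0=0$.

**Lemma 1.** *Let $E$ be a subspace of $\mathcal P_d$, and let $I\subset\{1,\dots,d\}$ have $t\ge1$ elements. Suppose that*
$$a_0p+\sum_{l\in I}a_l\,\partial_lp=0\qquad\text{for all }p\in E,$$
*where the $a_l$ are polynomials and $a_l\not\equiv0$ for $l\in I$. Then $\dim E\le2^d\pi_t$.*

*Proof.* Translations and coordinate scalings preserve $\mathcal P_d$, so we may assume that $a_l(0)=1$ for all $l\in I$. The lowest-degree homogeneous parts of the nonzero members of $E$ span a subspace of $\mathcal P_d$ of dimension $\dim E$. Taking lowest-order terms in the equation shows that this subspace is annihilated by $D=\sum_{l\in I}\partial_l$.

Consider multilinear polynomials in the $t$ variables indexed by $I$. There $D$ maps degree $r$ to degree $r-1$ by the inclusion matrix between $r$-subsets and $(r-1)$-subsets. This matrix has full rank (Gottlieb, 1966). The kernel of $D$ therefore has dimension
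$$\sum_{0\le r\le t/2}\Big\{\binom tr-\binom t{r-1}\Big\}=\binom t{\lfloor t/2\rfloor}.$$
The remaining variables multiply this by $2^{d-t}$. ∎

**Lemma 2.** *If all loads are at most $\kappa=\kappa_d$, the $n(d+1)$ value and gradient rows are linearly independent for generic $x=(x_1,\dots,x_n)$.*

*Proof.* We first check that $r_t=2^d(1-\pi_t)-1$ satisfies
$$(\kappa-1)(t+1)\le r_t,\qquad0\le t\le d. \tag{A.2}$$
This is clear for $t=0$, and it follows from the definition of $\kappa$ for $t=d$. It remains to see that $r_t/(t+1)$ is nonincreasing for $1\le t\le d$. For odd $t$ we have $r_{t+1}=r_t$. For even $t$ with $2\le t<d$, we have $\pi_t\le\frac12$ and $t+2\le2^{d-1}$, so
$$(t+1)(r_{t+1}-r_t)=2^d\pi_t\frac{t+1}{t+2}\le2^{d-1}-1\le r_t .$$
This proves (A.2).

Suppose that the rows are dependent over the field $\mathbb C(x)$, and choose a minimal dependent family, with $m$ members. It satisfies a relation whose coefficients are nonzero polynomials in $x$. Fix a point $x$ at which none of these coefficients vanishes and every subfamily has its generic rank.

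Let $S$ be the set of observations that contribute to the family. Suppose that $i\in S$ contributes $m_i$ rows, of which $t_i$ are gradient rows, so that $m_i\le t_i+1$. Let $R$ be the span of the family, and $R_i$ the span of its members not contributed by $i$. Then
$$\dim R=m-1,\qquad\dim R_i=m-m_i .$$

Define
$$E_i=\{\varphi_{C_i}:\varphi\text{ is annihilated by }R_i\}.$$
By duality, $\dim E_i=2^d-\dim(R_i\cap U_i)$. Now let $x_i$ vary while the other points stay fixed. The relation remains valid and $R_i$ does not change. Applying the relation to any $\varphi$ annihilated by $R_i$ shows that $E_i$ satisfies an equation as in Lemma 1 with $t=t_i$, or that $E_i=0$ if $t_i=0$. Hence
$$\dim(R_i\cap U_i)\ge2^d(1-\pi_{t_i}).$$
The rows of $i$ lie in $U_i$, so $(R\cap U_i)/(R_i\cap U_i)\cong R/R_i$, which has dimension $m_i-1$. Consequently
$$\dim(R\cap U_i)\ge r_{t_i}+m_i\ge\kappa m_i, \tag{A.3}$$
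where the last step uses (A.2).

Order $\Gamma$, and let $A$ be the set of positions that occur as the first nonzero entry of a vector in $R$. Then $|A|=\dim R$. The set $A$ contains at least $\dim(R\cap U_i)$ corners of $C_i$, and each grid point has load at most $\kappa$. Therefore
$$\sum_{i\in S}\dim(R\cap U_i)\le\kappa\dim R=\kappa(m-1). \tag{A.4}$$
By (A.3) the left side is at least $\kappa m$, a contradiction. ∎

## APPENDIX B: Proof of Theorem 1

If $d=1$, almost every sample with loads at most one has $2n$ positive counts. Each point of a competitor can account for at most two of them. The competitor must therefore divide these grid points into $n$ adjacent pairs. There is only one such division, and the counts then determine each point.

Assume from now on that $d\ge2$. The *leading rows* of observation $i$ are the $d+1$ functionals giving the coefficients of degree $d$ and $d-1$ in $\varphi_{C_i}$. Consider the following condition.

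> **(H)** For each $i$, the leading rows of $i$ and the gradient rows of all other observations are generically independent.

Theorem 1 follows from Lemma 2 and the next two lemmas.

**Lemma 3.** *If all value and gradient rows are generically independent, then* (H) *holds.*

*Proof.* For a cell $C$ with lowest corner $g$, put $u=x-g$ and $z_l=u_l/(1-u_l)$. Then
$$\varphi_C(x)=\prod_l(1-u_l)\;\varphi_C^\sharp(z),\qquad\varphi^\sharp_C(z)=\sum_{v\in\{0,1\}^d}\varphi_{g+v}z^v .$$
The value and gradient rows at $x$ thus span the same space as the value and gradient of $\varphi_C^\sharp$ at $z$.

For $\lambda\in(\mathbb C\setminus\{0\})^d$, the automorphism $\varphi_j\mapsto\lambda^j\varphi_j$ of $\mathcal F$ replaces $\varphi_C^\sharp(z)$ by $\lambda^g\varphi_C^\sharp(\lambda z)$ in every cell. Independence is therefore preserved when the $z$-coordinates of all observations are multiplied by the same $\lambda$. So we may place observation $i$ at $z=(-1,\dots,-1)$, with the others generic.

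In the coordinates $\omega_l=1/u_l$ this point is $\omega=0$, and
$$\varphi_{C_i}\Big/\prod_l u_l=\prod_l(\omega_l-1)\,\varphi_{C_i}^\sharp .$$
The value and gradient of the left side at $\omega=0$ span the leading rows. ∎

**Lemma 4.** *Under* (H), *the $nd$ gradient rows are generically independent, and almost every sample is recoverable.*

*Proof.* Write $\mathbf 1=(1,\dots,1)^T$ and $J=\mathbf 1\mathbf 1^T$. Since $d\ge2$, the matrix $I-J$ is invertible.

*Step 1: nondegenerate critical points.* Fix $i$, and fix the other points generically. By (H), there is a space $Y\subset\mathcal F$, annihilated by their gradient rows, on which the leading rows of $i$ form coordinates.

Choose $\varphi\in Y$ so that $\varphi_{C_i}$ has top coefficient $c/\lambda$ and has coefficient $b_l$ on $\prod_{m\ne l}y_m$. As $\lambda\to\infty$,
$$\lambda^{1-d}\varphi_{C_i}(\lambda y)\longrightarrow q_{c,b}(y)=c\prod_my_m+\sum_lb_l\prod_{m\ne l}y_m$$
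coefficientwise. The polynomial $q_{1-d,\mathbf 1}$ has a critical point at $\mathbf 1$, with Hessian $I-J$. Also $b\mapsto\nabla q_{0,b}(\mathbf 1)$ has the invertible matrix $J-I$. So for large $\lambda$ there is a point $x_i=\lambda\{\mathbf 1+o(1)\}$ with two properties. Its gradient rows are independent on $Y$, and it is a nondegenerate critical point of $\varphi_{C_i}$ for some $\varphi\in Y$.

It follows that the Zariski-open set $\Omega$ on which all $nd$ gradient rows are independent is nonempty. The set
$$\mathcal I=\{(x,\varphi):x\in\Omega,\ \nabla\varphi_{C_i}(x_i)=0\text{ for all }i\}$$
is a vector bundle over $\Omega$, and so is irreducible. None of the $n$ Hessian determinants vanishes identically on it. They are therefore all nonzero on a dense open subset $\mathcal I^\circ$.

*Step 2: a competitor gives a relation among critical values.* Let $\Phi(x)$ be the functional $\varphi\mapsto\sum_i\varphi_{C_i}(x_i)$. Define $\Phi'$ in the same way for another pattern $C_1',\dots,C_n'$ in $\mathcal C$, possibly the same one. There are finitely many such patterns. By (A.1), it suffices to show that, for generic $x$, the equation $\Phi(x)=\Phi'(x')$ forces the multisets $\{(C_i,x_i)\}$ and $\{(C_i',x_i')\}$ to coincide.

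Suppose not. The constructible set of pairs $(x,x')$ that violate this statement then projects dominantly onto $x$. By generic smoothness it has a holomorphic section $x'(x)$ over some open subset of $\Omega$.

Differentiating $\Phi(x)=\Phi'(x'(x))$ shows that the gradient rows at $x$ are combinations of those at $x'$. Both families have $nd$ members and the first is independent, so their spans are equal.

Choose $(x,\varphi)\in\mathcal I^\circ$ with $x$ in the domain of the section. By the implicit function theorem, the critical points $x_i$ extend to holomorphic critical points $x_i(\psi)$ of $\psi_{C_i}$, for all $\psi$ near $\varphi$ in $\mathcal F$. By equality of the spans, the corresponding $x_i'(\psi)$ is a critical point of $\psi_{C_i'}$. Moreover,
$$\sum_i\psi_{C_i}(x_i(\psi))=\sum_i\psi_{C_i'}(x_i'(\psi)). \tag{B.1}$$

For each $C\in\mathcal C$, the set $\{(\psi,y):\nabla\psi_C(y)=0\}$ is a vector bundle over $y\in\mathbb C^d$. It is irreducible of dimension $\dim\mathcal F$. It dominates $\mathcal F$, because some multilinear polynomial has a nondegenerate critical point. Hence there is a nonempty Zariski-open set $\mathcal F_0$ over which each of these sets is a finite, connected, unramified covering.

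On a small ball in $\mathcal F_0$, identity (B.1) becomes
$$\sum_\beta m_\beta\,v_\beta(\psi)=0, \tag{B.2}$$
where $\beta$ runs over the sheets of all the coverings and $v_\beta$ is the critical value on sheet $\beta$. The integers $m_\beta$ are not all zero, since the two multisets differ. The relation persists under analytic continuation in $\mathcal F_0$. Choose a cell $C$ having a sheet with $m_\beta\ne0$.

*Step 3: one critical value can be made unbounded on its own.* For nonempty $A\subset\{1,\dots,d\}$, write $\partial_A=\prod_{l\in A}\partial_l$ and $y^A=\prod_{l\in A}y_l$. A *singular zero* of $\partial_Ap$ is a point, in the remaining variables, at which $\partial_Ap$ and its gradient vanish. When $A=\{1,\dots,d\}$, having a singular zero means that the top coefficient of $p$ is zero.

Choose $\psi^0$ generically in the hyperplane on which $\psi_C$ has top coefficient zero. We claim that
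$$\partial_A\psi^0_{C'}\text{ has no singular zero unless }C'=C\text{ and }A=\{1,\dots,d\}. \tag{B.3}$$
For the full set $A$, this holds because the top coefficients of different cells are nonproportional functionals. For a proper subset $A$, adding the grid function $\tau y^A$ to $\psi^0$ preserves the hyperplane and adds $\tau$ to $\partial_A\psi^0_{C'}$. A polynomial has finitely many critical values, so only finitely many $\tau$ give a singular zero. The exceptional set is thus constructible with empty interior, which proves (B.3). Taking $|A|=d-1$ shows that the coefficients of degree $d-1$ in $\psi_C^0$ are nonzero.

Choose $\psi^1$ so that $\psi_C^1$ has top coefficient one and $\psi^c=\psi^0+c\psi^1\in\mathcal F_0$ for all small $c>0$. Consider an unbounded sequence of critical points $y$ of $\psi^c_{C'}$, with $c\to0$. Along a subsequence, the coordinates in some nonempty set $A$ tend to infinity and the others converge. Divide the equations
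$$y_l\,\partial_l\psi^c_{C'}=0\quad(l\in A),\qquad\partial_l\psi^c_{C'}=0\quad(l\notin A)$$
by $y^A$. In the limit we obtain a singular zero of $\partial_A\psi^0_{C'}$. By (B.3), $C'=C$ and every coordinate tends to infinity.

Put $\omega_l=1/y_l$ and write
$$\psi_C^c(y)=\frac{F_c(\omega)}{\prod_l\omega_l},\qquad F_c(\omega)=c+\sum_lb_l(c)\,\omega_l+O(|\omega|^2),$$
where $b_l(0)\ne0$. The critical point equations are $\omega_l\,\partial_lF_c=F_c$ for all $l$. At $c=0$, $\omega=0$, their Jacobian is the invertible matrix $(I-J)\operatorname{diag}\{b_l(0)\}$. So there is exactly one solution near zero, and it satisfies
$$b_l(0)\,\omega_l\sim\frac c{1-d},\qquad F_c(\omega)\sim\frac c{1-d}.$$
Its critical value has modulus of order $c^{1-d}$, which tends to infinity. All other critical points, in all cells, remain bounded, and so do their critical values.

The covering for $C$ is connected. We may therefore continue (B.2) to the segment $\{\psi^c\}$ in such a way that a sheet with $m_\beta\ne0$ becomes the unbounded one. Letting $c\to0$ contradicts (B.2). ∎

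## APPENDIX C: Proof of Theorem 2

Give every observation its two gradient rows, except that at most one distinguished observation receives its three leading rows instead. Suppose that these rows are generically dependent. Let $S$ be a minimal set of observations whose rows are dependent, and fix generic points.

For an undistinguished $i\in S$, let $E_i$ consist of the polynomials $\varphi_{C_i}$ for which $\varphi$ is annihilated by the rows of $S\setminus\{i\}$. Those rows are independent, and the two rows of $i$ are dependent modulo them for every $x_i$. Any two members of $E_i$ therefore have identically zero Jacobian.

The Jacobian of $ay_1+by_2+cy_1y_2$ and $a'y_1+b'y_2+c'y_1y_2$ is
$$(ab'-a'b)+(ac'-a'c)y_1+(cb'-c'b)y_2 .$$
It vanishes identically only if the two polynomials are linearly dependent. So $E_i$ has dimension at most one modulo constants, and the gradient rows at the generic point $x_i$ remove that dimension.

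Thus any $\varphi$ annihilated by all rows of $S$ is constant on the corners of $C_i$. The same holds for the distinguished observation, by the definition of its rows. By minimality, the cells of $S$ are connected through shared corners. Hence the rows of $S$ have rank exactly $|V(S)|-1$.

Since these rows are dependent, $|V(S)|\le2|S|+1$. If no observation is distinguished, then $|V(S)|\le2|S|$. The hypothesis of (a) therefore implies (H), and Lemma 4 proves (a).

The condition in (b) implies that the gradient rows are generically independent, so the image of $\Phi$ has dimension $2n$. For each competing pattern, the points with an infinite fibre under $\Phi'$ lie in a variety of dimension less than $2n$. A generic $\Phi(x)$ avoids these finitely many varieties. This proves sufficiency in (b), and necessity is (2.1). ∎

## APPENDIX D: Proof of Theorem 3

Write $\|\cdot\|$ for the $L^2$ norm and $k=k_d$.

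*Upper bound.* The weights $w_j(x)$ are nonnegative, sum to one, and place their centre of mass at $x$. Taylor expansion in $L^2$ gives $\|\tilde f-\hat f\|=O(\delta^2)$, uniformly in the sample.

Approximate $\hat f$ by its exact value when the counts determine the sample, and by $\tilde f$ otherwise. This is a function of $N$. By Theorem 1, the second case almost surely requires a load of at least $\kappa_d+1$. For fixed $n$ and bounded $f$, that event has probability $O(\delta^{d\kappa_d})$. Hence $e(\delta)=O(\delta^{4+d\kappa_d})$.

*Lower bound.* Let $Z_1,\dots,Z_{k+1}$ be independent and uniform on $[0,1]^d$. Put $S_\alpha=\sum_iZ_i^\alpha$, and let $T$ be the vector of those $S_\alpha$ with $\alpha\in\{0,1\}^d$.

Near a generic point, $T$ has constant rank less than $d(k+1)$. By Fubini's theorem, a polynomial that is almost surely a function of $T$ is constant along its local fibres. The power sums with $|\alpha|\le k+1$ determine the multiset $\{Z_i\}$, as one sees by projecting onto lines and using Newton's identities. They cannot all be functions of $T$, since the fibres have positive dimension. Let $s$ be the least $|\alpha|$ for which $S_\alpha$ is not almost surely a function of $T$. Then $2\le s\le k+1$.

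Put $H=\sum_iK_h(\cdot-\delta Z_i)$. In $L^2$,
$$H=\sum_{|\alpha|\le s}\frac{(-\delta)^{|\alpha|}}{\alpha!}\,S_\alpha\,\partial^\alpha K_h+O(\delta^{s+1}).$$
The terms with $|\alpha|<s$ are functions of $T$. The derivatives $\partial^\alpha K_h$ with $|\alpha|=s$ are linearly independent, by Fourier transformation. So, for some $c>0$ and all small $\delta$,
$$E\|H-E(H\mid T)\|^2\ge c\,\delta^{2s}.$$

Now consider the disjoint events on which $X_1,\dots,X_{k+1}$ all lie in a cell $C$. Condition on the remaining observations. On such an event, the counts depend on the first $k+1$ observations only through the vector $T$ of their rescaled positions. Their joint density is at least $(\inf_Cf)^{k+1}$. Therefore
$$e(\delta)\ge n^{-2}c\,\delta^{2s}\sum_C\big(\delta^d\inf_Cf\big)^{k+1}\ge c_1\delta^{2s+dk},$$
because $f$ is bounded away from zero on some ball.

*The value of $s$ for $d\le3$.* For $d\le2$ we have $k+1=2$, so $s=2$. For $d=3$, write the coordinates as $(x,y,z)$, and suppose that $\sum_iz_i^2$ is a function of $T$. Its differential is then a combination of those of $T$. So any three generic points are critical for some polynomial
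$$z^2+ax+by+cxy+z(a_0+a'x+b'y+c'xy).$$
The $x$- and $y$-derivatives give six homogeneous equations,
$$a+cy_i+a'z_i+c'y_iz_i=0,\qquad b+cx_i+b'z_i+c'x_iz_i=0\qquad(i=1,2,3).$$
At the points $(1,0,-1)$, $(0,0,0)$, $(0,1,1)$ these have only the zero solution, so the same is true generically. The $z$-derivative then gives $2z_i+a_0=0$ for every $i$, which is impossible at generic points. Hence $s=2$. ∎

## APPENDIX E: Proof of Theorem 4

There are countably many patterns, and given its pattern the sample has a density. So Theorem 1 and (2.1) apply almost surely.

(a) Suppose that some load exceeds $\kappa_d$. Then some observation has a corner to which at least $\kappa_d$ other observations contribute. Given that observation and corner, the number of other contributors is binomial with mean at most $n(2\delta)^dB=\rho\kappa_d$. Chernoff's inequality and a union bound over the $n2^d$ choices give (a).

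(b) The bound in (a) is at most $n2^d(e\rho)^{\kappa_d}$, which proves the first assertion.

For the second, put $k=k_d$ and $n'=\min(n,\lfloor\delta^{-d}\rfloor)$, so that $n'^{\,k+1}\delta^{dk}\to\infty$. Take a Poisson number of observations with mean $n'/2$. With probability tending to one, this number is at most $n$.

Let $p_C$ be the probability of cell $C$. The numbers of observations in the cells are independent Poisson variables with means $n'p_C/2\le B/2$. The probability that none exceeds $k$ is thus at most $\exp\{-c\sum_C(n'p_C)^{k+1}\}$ for some $c>0$. Hölder's inequality, applied to the cells meeting a fixed ball of positive probability, gives $\sum_Cp_C^{k+1}\ge c'\delta^{dk}$. So, with probability tending to one, some cell contains more than $k$ observations, and (2.1) applies.

(c) Since $\kappa_d\sim2^d/d$, the first set of hypotheses gives $\limsup\rho<1$ and $\log(n2^d)=o(\kappa_d)$. Part (a) then gives $P\to1$.

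Under the second set, the cube contains a block of $\ell^d$ cells, where $\ell\ge L-2$. The block has $(\ell+1)^d=\{1+o(1)\}\ell^d$ corners. For some $\varepsilon>0$ and all large $d$, the number of observations in the block is binomial with mean at least $(1+\varepsilon)\ell^d/d$, which tends to infinity. With probability tending to one these observations satisfy (2.1), and so $P\to0$. ∎
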